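# Sharp Error Estimation for the Close-loop Control of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Close-loop control defends a trained neural network by steering its hidden states toward the manifolds of clean data. The existing error estimates for this method cover a greedy controller, or the optimal controller when all layers are orthogonal. We analyze the worst case of both controllers without orthogonality. For the greedy controller, we replace the estimate of Chen, Li and Zhang (2021) by one that is attained for every choice of its parameters. For the optimal controller, we find a sharp threshold. Suppose that the maps from the input to the hidden layers have condition number at most $K$, and put $\tau=(K-K^{-1})/2$. Over all depths and control regularizations, the largest normalized error is exactly $(1-\tau^2)^{-1/2}$ if $K<1+\sqrt2$, and it is infinite otherwise. We also compute the worst-case off-manifold output error exactly, for every depth, regularization and $K$. In particular, optimal control can be exponentially worse than greedy control, so the earlier estimate does not extend to it. Finally, we treat singular, rectangular and nonlinear layers.

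## 1 Introduction

A small change to the input of a deep neural network can alter its prediction (Szegedy et al., 2013). When the network is viewed as a dynamical system (E, 2017), this is sensitivity to the initial condition, and feedback is a natural remedy. The close-loop control neural network (CLC-NN) of Chen, Li and Zhang (2021) adds a control to each hidden state. The controls minimize a total running loss, which penalizes both their size and the distance from the states to the manifolds of clean data.

The main theorem of that paper concerns linear layers $\theta_t$ and linear manifolds. Write $\bar\theta_t=\theta_{t-1}\cdots\theta_0$, and split the input perturbation as $z=z^\parallel+z^\perp$, along and orthogonal to the data subspace. The theorem bounds the difference $\delta_t$ between the controlled state and the clean state by

$$
\|\delta_t\|^2\le\|\bar\theta_t\|^2\Big(\alpha^{2t}\|z^\perp\|^2+\|z^\parallel\|^2+(\Gamma_t^2+2\Gamma_t)\|z\|^2\Big).\tag{1}
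$$

Here $\alpha=c/(1+c)$, where $c$ is the control regularization, and

$$
\Gamma_t=(\alpha-\alpha^t)\gamma_t,\qquad \gamma_t=\max_{s\le t}\big(1+\kappa(\bar\theta_s)^2\big)\|I-\bar\theta_s^\top\bar\theta_s\|,
$$

with $\kappa$ the condition number.

This estimate leaves two questions. First, it is an equality for orthogonal layers, but the true cost of non-orthogonality is not identified. Second, its proof uses a *greedy* control that optimizes one layer at a time, whereas CLC-NN optimizes the whole trajectory. Appendix A of that paper suggests that the greedy estimate also bounds the error of the optimal control. A smaller running loss, however, need not give a smaller state error.

### 1.1 Paper Contributions

- We find the exact worst-case error of the greedy control. It reduces the last term of (1) by a factor of at least four times the largest intermediate condition number (Theorem 1).
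- We estimate the error of the optimal control for all invertible layers (Theorem 2). Matching examples give its exact stability region, its exact growth rate outside that region, and the best uniform constant (Theorem 3). They also show that (1) fails for the optimal control.
- For arbitrary linear layers, we find the best weight-independent decay rate of the off-manifold error (Theorem 4). The estimates for the optimal control carry over to nonlinear networks at first order (Corollary 1).

## 2 Related Works

**Close-loop Control of Neural Networks.** Chen, Li and Zhang (2022) extend their linear analysis to $C^2$ layers and manifolds. The closest result on the optimal control is Theorem 4 of Chen et al. (2024), which computes its error when every layer is orthogonal. The Riccati equation is then scalar, while the effects studied here arise because its matrices need not commute. Skifstad et al. (2026) bound the tracking error of linear-quadratic activation steering in terms of the closed-loop matrices. Our estimates depend only on the uncontrolled network and on $c$. We take the idea of pulling all states back to the input space from Chen, Li and Zhang (2021).

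**Linear-Quadratic Control.** Using the optimal cost as a Lyapunov function is standard (see Grüne and Rantzer, 2008), and Theorem 4 is a sharp instance of that argument. A recent preprint (arXiv:2612.24277) computes the worst-case amplification in the first step of a finite-horizon regulator, and shows that it can exceed one for a contractive plant. We study amplification over the whole horizon, under a condition number constraint.

**Angles of Positive Matrices.** Lemma 1 contains the classical Kantorovich inequality in its angle form (Gustafson, 1968). The number $1+\sqrt2$ comes from the same angle condition that governs the positivity of $AB+BA$ for positive definite $A,B$ (Strang, 1962). We write the Riccati equation as a parallel sum (Anderson and Duffin, 1969). These tools control a single layer. The exact growth rate and the best constant require the additional inequalities of Lemmas 3 and 5.

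## 3 The Close-loop Control Framework

All norms are Euclidean or spectral. We work under the assumptions used in the proof of (1).

**Layers and State Subspaces.** The matrices $\theta_0,\dots,\theta_{T-1}\in\mathbb R^{d\times d}$ are invertible, and $\bar\theta_0=I$. Clean inputs lie in a subspace $Z_\parallel$ with orthogonal complement $Z_\perp$. The clean state $x_t=\bar\theta_tx_0$ lies in $Z_\parallel^t=\bar\theta_tZ_\parallel$. Let $P_t$ be the orthogonal projection onto $Z_\parallel^t$, and let $Q_t=I-P_t$.

**Control Objectives.** The controlled states satisfy $\bar x_0=x_0+z$ and $\bar x_{t+1}=\theta_t(\bar x_t+u_t)$. For $c>0$, the running loss is $\|Q_t(\bar x_t+u_t)\|^2+c\|u_t\|^2$, as in Appendix A of Chen, Li and Zhang (2021). In terms of $\delta_t=\bar x_t-x_t$, the problem is

$$
\delta_0=z,\qquad\delta_{t+1}=\theta_t(\delta_t+u_t),\qquad \mathcal L_t=\|Q_t(\delta_t+u_t)\|^2+c\|u_t\|^2.\tag{2}
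$$

The **greedy control** minimizes $\mathcal L_t$ at each layer in turn. The **optimal control** minimizes $\sum_{t=0}^{T-1}\mathcal L_t$. Both are unique by strict convexity.

**Conditioning.** Put $\kappa_t=\kappa(\bar\theta_t)$, and let $K\ge\max_{t<T}\kappa_t$. Define

$$
\tau=\frac{K-K^{-1}}2,\qquad
\mu=\begin{cases}1,&K\le1+\sqrt2,\\[2pt] \dfrac{1+\tau^2}{2\tau},&K>1+\sqrt2.\end{cases}
$$

The value $K=1+\sqrt2$ corresponds to $\tau=1$.

## 4 Error Analysis for Linear Cases

### 4.1 The Greedy Control

**Theorem 1.** *For $1\le t\le T$, the greedy control satisfies*

$$
\|\delta_t\|^2\le\|\bar\theta_t\|^2\Big(\alpha^{2t}\|z^\perp\|^2+\big(\|z^\parallel\|+\eta_t\|z^\perp\|\big)^2\Big),\qquad
\eta_t=(1-\alpha)\sum_{s=1}^{t-1}\alpha^s\,\frac{\kappa_s-\kappa_s^{-1}}2.\tag{3}
$$

*Prescribe any values of $c$, $t$, $\|z^\parallel\|$ and $\|z^\perp\|$, and any norms and condition numbers of $\bar\theta_1,\dots,\bar\theta_t$. Then some network with $d=2$ attains equality.*

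The proof is in Appendix A. The theorem compares with (1) as follows.

- **It is never weaker.** Let $K_t=\max_{s<t}\kappa_s$. Since $\|I-\bar\theta_s^\top\bar\theta_s\|\ge(\kappa_s^2-1)/(\kappa_s^2+1)$, we have $\gamma_t\ge K_t^2-1$, and hence $\eta_t\le\Gamma_t/(2K_t)$. The terms containing $\eta_t$ in the bracket of (3) therefore sum to at most
$$(\eta_t^2+\eta_t)\|z\|^2\le\frac{\Gamma_t^2+2\Gamma_t}{4K_t}\|z\|^2.$$
- **Its correction is scale invariant.** Multiplying a layer by a scalar leaves $\eta_t$ unchanged, but can make $\gamma_t$ arbitrarily large.

### 4.2 The Optimal Control

Let $\sigma_s$ be the smallest singular value of $\bar\theta_s$. Define scalars by $\lambda_T=0$ and $\lambda_s^{-1}=(c\sigma_s^2)^{-1}+(\sigma_s^2+\lambda_{s+1})^{-1}$.

**Theorem 2.** *For $1\le t\le T$, the optimal control satisfies $\|Q_t\delta_t\|\le\beta_t\|\bar\theta_t\|\|z^\perp\|$ and*

$$
\|\delta_t\|^2\le\|\bar\theta_t\|^2\Big(\beta_t^2\|z^\perp\|^2+\big(\|z^\parallel\|+\zeta_t\|z^\perp\|\big)^2\Big),\tag{4}
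$$

*with either of the following choices.*

1. *For every $K$,*
$$\beta_t=\alpha^t\mu^{\lfloor\min(t,T-1)/2\rfloor},\qquad\zeta_t=\tau\sum_{s=1}^{t-1}(\beta_s+\beta_{s+1}).$$
2. *For $K<1+\sqrt2$,*
$$\beta_t=\prod_{s=0}^{t-1}c\left(1+c+\frac{1-\tau^2}{1+\tau^2}\,\frac{\lambda_{s+1}}{\|\bar\theta_s\|^2}\right)^{-1}\le\alpha^t,\qquad\zeta_t=\frac{\alpha\tau}{\sqrt{1-\tau^2}}.$$

*In the second case we also have $\|\delta_t\|\le(1-\tau^2)^{-1/2}\|\bar\theta_t\|\|z\|$.*

For orthogonal layers and $K=1$, the second choice gives exactly the error computed by Chen et al. (2024).

To state the matching lower bounds, define the worst-case output errors of the optimal control by

$$
W_T=\sup\frac{\|\delta_T\|}{\|\bar\theta_T\|\|z\|},\qquad W_T^\perp=\sup\frac{\|Q_T\delta_T\|}{\|\bar\theta_T\|\|z\|}.
$$

For fixed $c$, $K$ and $T$, the suprema range over all dimensions, all data subspaces, all $z\ne0$, and all networks with $\max_{t<T}\kappa_t\le K$.

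**Theorem 3.** *Let $c>0$ and $K\ge1$.*

1. *For every $T\ge1$,*
$$W_T^\perp=\alpha^T\mu^{\lfloor(T-1)/2\rfloor}.$$
2. *$W_T$ is bounded in $T$ if and only if $\alpha^2\mu<1$. If $\alpha^2\mu>1$, then $W_T=\Theta\big((\alpha^2\mu)^{T/2}\big)$.*
3. *Over all regularizations and depths,*
$$\sup_{c,T}W_T=\begin{cases}(1-\tau^2)^{-1/2},&K<1+\sqrt2,\\ \infty,&K\ge1+\sqrt2.\end{cases}$$

*All the lower bounds hold already for networks with $d=3$ and $\bar\theta_T=I$.*

Theorems 2 and 3 are proved in Appendices A and B. They have three consequences.

- **Estimate (1) fails for the optimal control.** Our examples have $\gamma_T\le1+K^2$, so (1) would give $\|\delta_T\|\le(2+K^2)\|z\|$ at every depth. For every $c>0$, the actual error grows exponentially once $K$ is large enough. For instance, take $c=K=10$ and $T=21$. There is a network that computes the identity map, on which the optimal control enlarges a perturbation more than $1700$ times. The greedy control enlarges it at most $5.05$ times.
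- **Looking ahead worsens the uniform constant.** By Theorem 1, the supremum over $c$ and $T$ for the greedy control is $(1+\tau^2)^{1/2}$. This is smaller than the value in part 3 for every $K>1$.
- **The safe regularizations are explicit.** If $K\le1+\sqrt2$, every fixed $c$ gives an estimate independent of depth. Otherwise this holds exactly when $c<1/(\sqrt\mu-1)$. Table 1 evaluates the boundary.

*Table 1: The value of $K$ at which $\alpha^2\mu=1$, rounded.*

| $c$ | $0.1$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| critical $K$ | $484$ | $15.8$ | $4.03$ | $2.80$ | $1+\sqrt2$ |

## 5 Error Analysis for General Layers

Theorems 2 and 3 measure the error relative to $\|\bar\theta_t\|$. In absolute terms, the off-manifold error decays with no assumption on conditioning.

**Theorem 4.** *Let the $\theta_t$ be arbitrary matrices, possibly singular or rectangular, and let the subspaces satisfy $\theta_tZ_\parallel^t\subseteq Z_\parallel^{t+1}$. Let $a_{t,s}$ be the norm of $\theta_{t-1}\cdots\theta_s$ restricted to $Z^s_\parallel$, with $a_{t,t}=1$. Put $\rho=\sqrt c/(1+\sqrt{1+c})<1$. For $0\le t<T$, the optimal control satisfies*

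$$
\|u_t\|\le\rho^t\|z^\perp\|,\qquad\|Q_t\delta_t\|\le\sqrt{1+c}\,\rho^t\|z^\perp\|,
$$

$$
\|P_t\delta_t\|\le a_{t,0}\|z^\parallel\|+\sqrt c\,\|z^\perp\|\sum_{s<t}a_{t,s+1}\|\theta_s\|\rho^s.
$$

*In the bound on $\|Q_t\delta_t\|$, the rate $\rho$ cannot be lowered, even if $\sqrt{1+c}$ is replaced by another function of $c$.*

For invertible layers, $\delta_t=\bar\theta_t\big(z+\sum_{s<t}\bar\theta_s^{-1}u_s\big)$. The normalized error is therefore at most $1+\big((1-\rho)\min_{s<t}\sigma_s\big)^{-1}$. Thus the exponential growth in Theorem 3 requires hidden layers that strongly contract the input.

Now consider nonlinear layers $\bar x_{t+1}=f_t(\bar x_t+u_t)$, with clean trajectory $x_{t+1}=f_t(x_t)$ and running loss $\operatorname{dist}(\bar x_t+u_t,\mathcal M_t)^2+c\|u_t\|^2$.

**Corollary 1.** *Let each $f_t$ be continuous, and differentiable at $x_t$ with Jacobian $\theta_t$. Let $\mathcal M_t$ be an embedded $C^1$ submanifold through $x_t$ with tangent space $Z_\parallel^t$. Suppose that these Jacobians and tangent spaces satisfy the assumptions of Theorem 2 or Theorem 4. Then every globally optimal control satisfies the norm bounds of that theorem, up to an additive $o(\|z\|)$ as $z\to0$.*

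Both results are proved in Appendix C.

## 6 Conclusion

We have determined how non-orthogonal layers affect close-loop control. The normalized error of the greedy control is at most $(1+\tau^2)^{1/2}$. For the optimal control, the best uniform constant is $(1-\tau^2)^{-1/2}$, which diverges at $K=1+\sqrt2$. At a fixed regularization, a bound independent of depth exists exactly when $\alpha^2\mu<1$.

These are worst-case results, and we make no claim about how often trained networks approach them. On the boundary $\alpha^2\mu=1$, our proofs place the order of $W_T$ between $\sqrt T$ and $T$. In the nonlinear case, the remainder depends on the network.

## Appendix A  Error Estimation for the Greedy and Optimal Controls

**Preliminaries.** Let $\phi=\arctan\tau$, so that $\cos\phi=2K/(1+K^2)$. Then $K>1+\sqrt2$ means $\phi>\pi/4$, and in that case $\mu=1/\sin2\phi$.

Write $x\sim y$ if $x\cdot y\ge\cos\phi\,\|x\|\|y\|$. For nonzero vectors this means $\angle(x,y)\le\phi$. For fixed $x$, the vectors $y$ with $x\sim y$ form a convex cone.

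We use the triangle inequality for angles and the following plane geometry. If $h\neq0$, and either $n=0$ or $\angle(h,n)\le\omega\le\pi$, then

$$
\|h+n\|\ge\|h\|\sin\omega,\qquad\text{and}\qquad\|h+n\|\ge\|h\|\ \text{ if }\omega\le\pi/2.\tag{5}
$$

Let $\mathcal C$ denote the symmetric positive definite operators with condition number at most $K^2$.

**Lemma 1.**

1. *$\mathcal C$ is closed under positive scaling, inversion, addition and compression to a subspace.*
2. *If $A\in\mathcal C$, then $x\sim Ax$ for all $x$.*
3. *If $x,y\ne0$ and $x\sim y$, then $Ax=y$ for some $A\in\mathcal C$. If $\angle(x,y)=\phi$, we can take $\kappa(A)=K^2$.*

*Proof.*

1. For sums, $\lambda_{\max}(A+B)\le K^2(\lambda_{\min}(A)+\lambda_{\min}(B))\le K^2\lambda_{\min}(A+B)$. The other claims are immediate.
2. Scale $A$ so that its spectrum lies in $[K^{-1},K]$. Then $A^2+I\preceq(K+K^{-1})A$. Hence $(K+K^{-1})\,x\cdot Ax\ge\|Ax\|^2+\|x\|^2\ge2\|x\|\|Ax\|$.
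3. The case of parallel vectors is trivial. Otherwise choose $k\in(1,K]$ with $\cos\angle(x,y)=2k/(1+k^2)$. In suitable orthonormal coordinates, $x$ and $y$ are positive multiples of $(k,1,0,\dots,0)$ and $(1,k,0,\dots,0)$. Take a multiple of $\operatorname{diag}(1,k^2,1,\dots,1)$. ∎

**Reduction to the Input Space.** If $z^\perp=0$, both controls vanish and all upper bounds are immediate. We therefore assume $z^\perp\neq0$.

For a positive definite $G$, define maps on $Z_\perp$ by

$$
H_G=\big(Q_0G^{-1}|_{Z_\perp}\big)^{-1},\qquad L_G=P_0G^{-1}H_G.
$$

Then $G(q+L_Gq)=H_Gq\in Z_\perp$. Conversely,

$$
Gv\in Z_\perp\quad\Longrightarrow\quad H_Gv^\perp=Gv,\quad L_Gv^\perp=v^\parallel.\tag{6}
$$

For $p\in Z_\parallel$ and $q\in Z_\perp$, the vectors $q+L_Gq$ and $p-L_Gq$ are $G$-orthogonal. Therefore

$$
(p+q)^\top G(p+q)=q^\top H_Gq+(p-L_Gq)^\top G(p-L_Gq).\tag{7}
$$

If $G\in\mathcal C$, then $H_G\in\mathcal C$ by Lemma 1. Moreover, $q+L_Gq$ is within angle $\phi$ of $H_Gq\in Z_\perp$, so $\|L_G\|\le\tau$.

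Put $G_t=\bar\theta_t^\top\bar\theta_t$, $H_t=H_{G_t}$ and $L_t=L_{G_t}$. Applying the last bound with $\kappa_t$ in place of $K$ gives

$$
\|L_t\|\le(\kappa_t-\kappa_t^{-1})/2,\qquad L_0=0,\qquad H_0=I.\tag{8}
$$

Write $\bar\theta_t^{-1}\delta_t=p_t+q_t$, with $p_t\in Z_\parallel$ and $q_t\in Z_\perp$. Then $p_0=z^\parallel$, $q_0=z^\perp$, and

$$
\|\delta_t\|^2\le\|\bar\theta_t\|^2\big(\|p_t\|^2+\|q_t\|^2\big),\qquad\|Q_t\delta_t\|\le\|\bar\theta_t\|\|q_t\|.\tag{9}
$$

**Lemma 2.** *Both controls satisfy*

$$
p_{t+1}=p_t-L_t(q_t-q_{t+1}).\tag{10}
$$

*The greedy control has $q_{t+1}=\alpha q_t$. For the optimal control, define*

$$
S_T=0,\qquad S_t=\big((cH_t)^{-1}+(H_t+S_{t+1})^{-1}\big)^{-1}.\tag{11}
$$

*Then for $t<T$ we have $S_t\in\mathcal C$, and*

$$
cH_t(q_t-q_{t+1})=(H_t+S_{t+1})q_{t+1}=S_tq_t,\tag{12}
$$

$$
\alpha q_t=q_{t+1}+(1-\alpha)H_t^{-1}S_{t+1}q_{t+1}.\tag{13}
$$

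*In particular, every $q_t$ is nonzero.*

*Proof.* We have $\delta_t+u_t=\bar\theta_t(p_{t+1}+q_{t+1})$, so choosing $u_t$ amounts to choosing $p_{t+1}$ and $q_{t+1}$. Minimizing (7) over $p$ shows that the squared distance of this vector from $Z_\parallel^t$ is $q_{t+1}^\top H_tq_{t+1}$. With $\Delta=q_t-q_{t+1}$, applying (7) to the control gives

$$
\mathcal L_t=q_{t+1}^\top H_tq_{t+1}+c\Delta^\top H_t\Delta+c\|\bar\theta_t(p_t-p_{t+1}-L_t\Delta)\|^2.
$$

For any sequence $(q_t)$, the last terms can all be made zero. This proves (10). The first two terms are minimized at $q_{t+1}=\alpha q_t$, which is the greedy control.

For the optimal control, assume by backward induction that the optimal cost from layer $t+1$ is $q_{t+1}^\top S_{t+1}q_{t+1}$. Minimizing over $q_{t+1}$ gives the first equality in (12). Call its common value $\ell$. Then $q_t=\Delta+q_{t+1}=S_t^{-1}\ell$, and the minimum is $(\Delta+q_{t+1})\cdot\ell=q_t^\top S_tq_t$. This completes the induction and proves (12). Rearranging gives (13). Finally, (11) and Lemma 1 give $S_t\in\mathcal C$. ∎

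**Proof of Theorem 1.** By Lemma 2,

$$
q_t=\alpha^tz^\perp,\qquad p_t=z^\parallel-(1-\alpha)\sum_{s=1}^{t-1}\alpha^sL_sz^\perp.
$$

Now (8) and (9) give (3).

For equality, take $Z_\perp=\mathbb Re_1$, $Z_\parallel=\mathbb Re_2$ and $z=\|z^\perp\|e_1+\|z^\parallel\|e_2$. Let $\tau_s=(\kappa_s-\kappa_s^{-1})/2$. For $1\le s<t$, Lemma 1 provides $G_s$ with condition number $\kappa_s^2$ that maps $e_1-\tau_se_2$ to a positive multiple of $e_1$. Scale it so that $\bar\theta_s=G_s^{1/2}$ has the prescribed norm.

By (6), $L_se_1=-\tau_se_2$. Hence $\|p_t\|=\|z^\parallel\|+\eta_t\|z^\perp\|$. The vector $p_t+q_t$ does not depend on $\bar\theta_t$. Choose $\bar\theta_t$ with the prescribed singular values so that it attains its norm on this vector. The layers $\theta_s=\bar\theta_{s+1}\bar\theta_s^{-1}$ then give equality in (3). ∎

**Two Consecutive Layers.** Equation (13) allows one layer to lose a factor $\mu$ compared with the greedy control. The next lemma will show that two consecutive layers lose this factor only once.

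**Lemma 3.** *Let $\phi>\pi/4$, $H\in\mathcal C$ and $\nu\ge0$. Suppose that $h=q+a$, $q\sim Ha$ and $n\sim Hh+\nu Ha$. Then $\|h+n\|\ge\sin(2\phi)\|q\|$.*

*Proof.* We may assume $\|q\|=1$. If $a=0$, then $q\sim Hq\sim n$ and (5) applies. Otherwise write $a=r\hat a$, with $r>0$ and $\|\hat a\|=1$. Put

$$
C=-\cos2\phi\in(0,1),\qquad b=-q\cdot\hat a,\qquad\ell=Hh+\nu Ha.
$$

Let $\chi_1=\cos\angle(q,H\hat a)$ and $\chi_2=\cos\angle(\hat a,H\hat a)$. Both are at least $\cos\phi$. Projecting $q+\hat a$ onto $H\hat a$ gives $2-2b\ge(\chi_1+\chi_2)^2\ge4\chi_1\chi_2$. Thus

$$
2\chi_1\chi_2\le1-b,\qquad b\le C.\tag{14}
$$

Let $F(x)=1-2Cx+x^2$. Then $\|h\|^2=1-2br+r^2\ge F(r)\ge1-C^2>0$. We also have

$$
h\cdot Ha=(\chi_1+r\chi_2)\|Ha\|\ge(1+r)\cos\phi\,\|Ha\|.\tag{15}
$$

In particular $h\cdot\ell>0$, so $\ell\ne0$.

*Case $\|h\|\ge1$.* Since $\|h\|\le1+r$, inequality (15) gives $h\sim Ha$. Also $h\sim Hh$, so $h\sim\ell$. Apply (5) with $\omega=2\phi$.

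*Case $\|h\|<1$.* Here $b>0$. The function $F$ decreases strictly from $1$ to $1-C^2$ on $[0,C]$, so there is a unique $s\in(0,C]$ with $F(s)=\|h\|^2$. We have $F(r)\le\|h\|^2$ and $F(b)\le1-b^2\le\|h\|^2$. Consequently,

$$
s\le r,\qquad s\le b,\qquad 2br=2Cs+r^2-s^2\ge2Cs.\tag{16}
$$

Put $k=r+1-C=r+2\cos^2\phi$ and $g=q-k\hat a$. By (16),

$$
\|g\|^2=1+2br+2(1-C)b+k^2\ge1+2Cs+2(1-C)s+s^2=(1+s)^2.
$$

Lemma 1 therefore gives $g\cdot Hg\ge(1+s)\cos\phi\,\|Hg\|$.

Next, $h-g=(r+k)\hat a$ and $h+g=2q-2\cos^2\phi\,\hat a$. Using the symmetry of $H$, then $\chi_1\ge\cos\phi$, and then (14) and (16), we obtain

$$
\begin{aligned}
h\cdot Hh-g\cdot Hg&=\|H(h-g)\|\,(2\chi_1-2\chi_2\cos^2\phi)\\
&\ge\|H(h-g)\|\,(2-2\chi_1\chi_2)\cos\phi\\
&\ge\|H(h-g)\|\,(1+s)\cos\phi.
\end{aligned}
$$

Adding the two estimates and using the triangle inequality gives $h\cdot Hh\ge(1+s)\cos\phi\,\|Hh\|$. Together with (15) and $s\le r$, this yields

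$$
h\cdot\ell\ge(1+s)\cos\phi\,\|\ell\|.
$$

Since $F(s)=(1+s)^2\cos^2\phi+(1-s)^2\sin^2\phi$, there is $\psi\in(0,\pi/2)$ with

$$
\|h\|\cos\psi=(1+s)\cos\phi,\qquad\|h\|\sin\psi=(1-s)\sin\phi.
$$

We have just shown that $\angle(h,\ell)\le\psi$. By (5),

$$
\|h+n\|\ge\|h\|\sin(\psi+\phi)=(1-s)\sin\phi\cos\phi+(1+s)\cos\phi\sin\phi=\sin2\phi.\qquad∎
$$

**Lemma 4.** *For $1\le t\le T$, the optimal control satisfies*

$$
\|q_t\|\le\alpha\mu\|q_{t-1}\|,\qquad\|q_t\|\le\alpha^t\mu^{\lfloor\min(t,T-1)/2\rfloor}\|z^\perp\|.
$$

*Proof.* The last term of (13) is either zero or, by Lemma 1, within angle $2\phi$ of $q_{t+1}$. So (5) gives $\|q_{t+1}\|\le\alpha\mu\|q_t\|$. The factor $\mu$ can be dropped for $t=0$, where $H_0=I$ and the angle is at most $\phi$. It can also be dropped for $t=T-1$, where $S_T=0$. This proves the lemma when $\mu=1$.

Suppose that $\mu>1$ and $t+2\le T$. Put

$$
q=q_{t+2},\qquad H=H_{t+1},\qquad a=(1-\alpha)H^{-1}S_{t+2}q,\qquad h=q+a.
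$$

Then $q\sim Ha$, and (13) gives $h=\alpha q_{t+1}$. By (12),

$$
S_{t+1}q_{t+1}=Hq+(1+c)Ha=Hh+cHa.
$$

A second use of (13) gives $\alpha^2q_t=h+n$, where $n=\alpha(1-\alpha)H_t^{-1}(Hh+cHa)$. Lemma 1 shows that $n\sim Hh+cHa$. Hence Lemma 3 yields

$$
\|q_{t+2}\|\le\alpha^2\mu\|q_t\|.
$$

To bound $q_t$ for $t<T$, split the $t-1$ steps after the first into $\lfloor t/2\rfloor$ consecutive groups of at most two. Each group costs one factor $\mu$. For $t=T$, use $q_T=\alpha q_{T-1}$. ∎

Below the threshold, motion along the data subspace is controlled by the decrease of $\|q_t\|$.

**Lemma 5.** *If $\tau<1$, the optimal control satisfies*

$$
\|p_t-p_{t+1}\|\le\frac\tau{\sqrt{1-\tau^2}}\big(\|q_t\|-\|q_{t+1}\|\big).
$$

*Proof.* If $p_t=p_{t+1}$, this follows from Lemma 4. Otherwise let $e$ and $f$ be the unit vectors along $q_{t+1}$ and $p_t-p_{t+1}$. Put $v=(p_t-p_{t+1})+(q_t-q_{t+1})$. By (10) and (12),

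$$
\ell:=cG_tv=(H_t+S_{t+1})q_{t+1}\in Z_\perp.
$$

Lemma 1 gives $v\sim\ell$ and $e\sim\ell$.

The unit vector $n=\tau e-\sqrt{1-\tau^2}\,f$ satisfies $n\cdot\ell=\tau\,e\cdot\ell\ge\sin\phi\,\|\ell\|$. Hence $\angle(n,\ell)\le\pi/2-\phi$, and so $n\cdot v\ge0$. This means that

$$
\sqrt{1-\tau^2}\,\|p_t-p_{t+1}\|\le\tau\,e\cdot(q_t-q_{t+1})\le\tau\big(\|q_t\|-\|q_{t+1}\|\big).\qquad∎
$$

**Proof of Theorem 2.** By (9), it suffices for (4) and the bound on $Q_t\delta_t$ to show that $\|q_t\|\le\beta_t\|z^\perp\|$ and $\|p_t-p_0\|\le\zeta_t\|z^\perp\|$. For the first choice, these follow from Lemma 4, (8) and (10).

For the second choice, note that $\sigma_s^2I\preceq H_s\preceq\|\bar\theta_s\|^2I$. By backward induction, (11) gives $S_s\succeq\lambda_sI$. Multiply (13) by $1+c$ and take the inner product with $q_{s+1}/\|q_{s+1}\|$. Since $\cos2\phi=(1-\tau^2)/(1+\tau^2)>0$,

$$
c\|q_s\|\ge(1+c)\|q_{s+1}\|+\cos2\phi\,\|H_s^{-1}S_{s+1}q_{s+1}\|\ge\Big(1+c+\cos2\phi\,\frac{\lambda_{s+1}}{\|\bar\theta_s\|^2}\Big)\|q_{s+1}\|.
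$$

This gives $\beta_t$.

Let $k=\tau/\sqrt{1-\tau^2}$. Since $p_1=p_0$, summing Lemma 5 gives

$$
\|p_t-p_0\|\le k\big(\|q_1\|-\|q_t\|\big)\le\alpha k\|z^\perp\|.
$$

This gives $\zeta_t$.

Finally, put $x=\|q_t\|\in[0,\|z^\perp\|]$. Then

$$
\|p_t\|^2+\|q_t\|^2\le\big(\|z^\parallel\|+k(\|z^\perp\|-x)\big)^2+x^2.
$$

The right side is convex in $x$. At both endpoints it is at most $(1+k^2)\|z\|^2=\|z\|^2/(1-\tau^2)$, which proves the last claim. ∎

The same convexity argument, with $\tau$ in place of $k$, bounds the normalized greedy error by $(1+\tau^2)^{1/2}$. The examples of Theorem 1 approach this value when $\|z^\perp\|=\tau\|z^\parallel\|$, $T\to\infty$ and then $c\to\infty$.

## Appendix B  Construction of Worst-Case Networks

Let $d=3$ and $Z_\parallel=\mathbb Re_3$. We arrange the layers in pairs whose scales decrease rapidly. In the limit, the optimal control takes only the current pair into account.

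**Lemma 6.** *Let $a,b\in\mathbb R^3$ be nonzero, with $a\sim e_1$ and $b\sim e_1$. Put*

$$
m=\Big\lfloor\frac{T-1}2\Big\rfloor,\qquad N=\|a^\perp+b^\perp\|,\qquad g=\frac{\|b^\perp\|}N,
$$

$$
D=\frac\alpha N\max\Big\{\|a^\parallel\|-(1-\alpha)\tau\|b^\perp\|,\ \alpha(1-\alpha)\|b^\parallel\|\Big\}\sum_{j=0}^{m-1}(\alpha^2g)^j.
$$

*Then $W_T^\perp\ge\alpha^Tg^m$ and $W_T\ge\sqrt{1+D^2}$. Both bounds remain valid for the suprema over networks with $d=3$, $\bar\theta_T=I$ and $\gamma_T\le1+K^2$.*

*Proof.* By Lemma 1, choose $A,B\in\mathcal C$ with $Aa=\alpha(1-\alpha)e_1$ and $Bb=e_1$. By (6),

$$
\big(I+\alpha(1-\alpha)H_A^{-1}H_B\big)b^\perp=a^\perp+b^\perp,\qquad L_Aa^\perp=a^\parallel,\qquad L_Bb^\perp=b^\parallel.\tag{17}
$$

The matrix in parentheses is invertible, because it is a product of two positive definite matrices.

Let $z_*=(a^\perp+b^\perp)/N$. Let $R$ be the rotation about $e_3$ that takes $z_*$ to $b^\perp/\|b^\perp\|$. For $\varepsilon>0$, set $G_0=G_T=I$ and

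$$
G_{2j+1}=\varepsilon^{j+1}R^jAR^{-j},\qquad G_{2j+2}=\varepsilon^{j+1}R^jBR^{-j}\qquad(0\le j<m).
$$

If $T$ is even, also set $G_{T-1}=\varepsilon^{m+1}I$. Take $\bar\theta_t=G_t^{1/2}$, so that $\kappa_t\le K$. For small $\varepsilon$, all $G_t\preceq I$, and therefore $\gamma_T\le1+K^2$.

*The off-manifold error.* Keep $T$ fixed and let $\varepsilon\to0$. By (11), $S_t\preceq cH_t$ for $t<T$. Thus $S_{2j+1}=O(\varepsilon^{j+1})$ for $0\le j\le m$, while $\varepsilon^{-j}H_{2j}$ does not depend on $\varepsilon$. It follows that

$$
H_{2j}^{-1}S_{2j+1}\to0,\qquad\varepsilon^{-j}(S_{2j}-\alpha H_{2j})\to0.
$$

The equations (13) therefore converge to the invertible relations

$$
\begin{aligned}
\alpha q_{2j}&=q_{2j+1}&&(0\le j\le m),\\
\alpha q_{2j+1}&=R^j\big(I+\alpha(1-\alpha)H_A^{-1}H_B\big)R^{-j}q_{2j+2}&&(0\le j<m).
\end{aligned}
$$

The last step is always $q_T=\alpha q_{T-1}$. Starting from $q_0=z_*$ and using (17), we find the limiting trajectory

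$$
q_{2j+1}=\alpha(\alpha^2g)^jR^jz_*,\qquad q_{2j+2}=\alpha^2(\alpha^2g)^jR^jb^\perp/N.
$$

Hence $\|q_T\|\to\alpha^Tg^m$. Since $\bar\theta_T=I$, we have $Q_T\delta_T=q_T$. This proves the first bound.

*The error along the data subspace.* The maps $L_t$ do not depend on $\varepsilon$. By (10), the increments of $p_t$ at steps $2j+1$ and $2j+2$ have limiting norms

$$
\frac{\alpha(\alpha^2g)^j}N\,\big\|a^\parallel+(1-\alpha)L_Ab^\perp\big\|\qquad\text{and}\qquad\frac{\alpha(\alpha^2g)^j}N\,\alpha(1-\alpha)\|b^\parallel\|.
$$

Since $\|L_A\|\le\tau$, these norms sum over $j$ to at least $D$. All other increments vanish.

Conjugating a single $G_t$ by $\operatorname{diag}(1,1,-1)$ changes the sign of $L_t$. It preserves $H_t$, and so it preserves the entire sequence $(q_t)$. We can therefore make all limiting increments nonnegative multiples of $e_3$. For $z=Dz_*+e_3$, linearity then gives $\lim\|p_T\|\ge1+D^2$, while $\|z\|=\sqrt{1+D^2}$. This proves the second bound. ∎

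**Proof of Theorem 3.**

*Part 1.* Theorem 2 gives the upper bound. For the lower bound, apply Lemma 6 with

$$
a=r(\cos\phi,-\sin\phi,0),\qquad b=(\cos\phi,\sin\phi,0).
$$

Then $g^{-2}=1+2r\cos2\phi+r^2$. If $\phi>\pi/4$, the choice $r=-\cos2\phi$ gives $g=\mu$. Otherwise, letting $r\to0$ gives $g\to1=\mu$.

*Part 2.* The first choice in Theorem 2 has $\beta_t\le(\alpha^2\mu)^{t/2}$. Summing gives

$$
W_T=\begin{cases}O(1),&\alpha^2\mu<1,\\ O(T),&\alpha^2\mu=1,\\ O\big((\alpha^2\mu)^{T/2}\big),&\alpha^2\mu>1.\end{cases}
$$

In the last case, the matching lower bound follows from $W_T\ge W_T^\perp$.

It remains to show that $W_T$ is unbounded when $\alpha^2\mu=1$. In this case $\phi>\pi/4$. Keep $a$ as above with $r=-\cos2\phi$, and take

$$
b=(\cos\phi,\ \sin\phi\cos\xi,\ \sin\phi\sin\xi),\qquad\xi=m^{-1/2}.
$$

Then $\alpha^2g=1+O(1/m)$, so $\sum_{j<m}(\alpha^2g)^j$ has order $m$. Also, $\|b^\parallel\|$ has order $m^{-1/2}$. Lemma 6 gives $W_T=\Omega(\sqrt T)$.

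*Part 3.* For $\tau<1$, Theorem 2 gives the upper bound. For $\tau=0$, it is attained by identity layers and $z\in Z_\parallel$.

For $0<\tau<1$, put

$$
b=(\cos\phi,\sin\phi,0),\qquad n=\tau b-\sqrt{1-\tau^2}\,e_3,\qquad a_0=e_1-n\sin\phi.
$$

The vector $n$ is a unit vector with $n\cdot e_1=\sin\phi$. Hence $\|a_0\|=\cos\phi$ and $a_0\cdot e_1=\cos^2\phi$, so $a_0\sim e_1$. Moreover,

$$
\|a_0^\parallel\|=\sqrt{1-\tau^2}\,\sin\phi,\qquad a_0\cdot b=(1-\tau^2)\cos\phi>0.
$$

Apply Lemma 6 with $a=ra_0$, where $r>0$. Here $g=1/N<1$ and $N=1+r\,a_0\cdot b+O(r^2)$. Letting $T\to\infty$ and then $c\to\infty$ gives $D\to r\|a_0^\parallel\|/(N-1)$. As $r\to0$, this tends to

$$
\frac{\|a_0^\parallel\|}{a_0\cdot b}=\frac\tau{\sqrt{1-\tau^2}}.
$$

Thus $\sup_{c,T}W_T\ge(1-\tau^2)^{-1/2}$.

Finally, the supremum is nondecreasing in $K$ and diverges as $K\uparrow1+\sqrt2$. It is therefore infinite for all $K\ge1+\sqrt2$. ∎

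## Appendix C  Error Estimation for General Layers

**Proof of Theorem 4.** The inclusion of subspaces gives $Q_{t+1}\theta_t=Q_{t+1}\theta_tQ_t$. So $P_tu_t$ affects none of the distance terms, and it vanishes at the optimum.

Along the optimal trajectory, put $y_t=Q_t(\delta_t+u_t)$ and $V_t=\sum_{s=t}^{T-1}\mathcal L_s$. Replace $u_t$ by $u_t+\xi y_t$, and multiply all later controls by $1+\xi$. The cost from layer $t$ becomes

$$
c\|u_t+\xi y_t\|^2+(1+\xi)^2\big(\|y_t\|^2+V_{t+1}\big).
$$

Its derivative vanishes at $\xi=0$. Hence

$$
\|y_t\|^2+V_{t+1}=-c\,u_t\cdot y_t\le c\|u_t\|\|y_t\|.
$$

If $V_{t+1}>0$, then $y_t\ne0$. With $w=V_{t+1}/\|y_t\|^2$, we obtain

$$
\frac{V_t}{V_{t+1}}\ge\frac{(1+w)+(1+w)^2/c}{w}=\frac1c\Big(w+2+c+\frac{1+c}w\Big)\ge\frac{(1+\sqrt{1+c})^2}c=\rho^{-2}.
$$

So $V_{t+1}\le\rho^2V_t$ in all cases.

The control $u_0=-z^\perp$, followed by zeros, has cost $c\|z^\perp\|^2$. Therefore $V_t\le c\rho^{2t}\|z^\perp\|^2$. The first two estimates now follow from $V_t\ge c\|u_t\|^2$ and $V_t\ge\min_{u_t}\mathcal L_t=\alpha\|Q_t\delta_t\|^2$. The third follows from $\|y_s\|^2\le V_s$ by iterating

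$$
P_{s+1}\delta_{s+1}=\theta_sP_s\delta_s+P_{s+1}\theta_sy_s.
$$

For sharpness, take $d=1$ and $Z_\parallel^t=\{0\}$. Let $\theta_t^2=1/\alpha$ for $t<T-2$, and let $\theta_{T-2}^2=\sqrt{1+c}/\alpha$. The optimal cost from layer $t$ is $s_t\delta_t^2$, with $s_{T-1}=\alpha$. Writing $w_t=\theta_t^2s_{t+1}$, scalar minimization gives

$$
s_t=\frac{c(1+w_t)}{1+c+w_t},\qquad\delta_{t+1}=\frac{c\,\theta_t}{1+c+w_t}\,\delta_t.
$$

By backward induction, $w_t=\sqrt{1+c}$ for all $t\le T-2$. Hence $|\delta_t|=\rho^t|z|$ for $t\le T-2$. Since $T$ is arbitrary, no smaller rate is possible. ∎

**Proof of Corollary 1.** Let $\tilde J(u)$ be the nonlinear cost of $u=(u_0,\dots,u_{T-1})$. Let $J(u)$ be the cost of the linear problem (2), with minimizer $u^*$. The function $\tilde J$ is continuous and coercive, so it has global minimizers. Let $\tilde u$ be any of them.

In both problems, the control $(-z,0,\dots,0)$ costs $c\|z\|^2$. Thus $u^*$ and $\tilde u$ lie in the ball $\|u\|\le\|z\|$.

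By differentiability and induction on $t$, the nonlinear and linear state errors are $O(\|z\|)$ and differ by $o(\|z\|)$, uniformly on this ball. Also, $\operatorname{dist}(x_t+v,\mathcal M_t)=\|Q_tv\|+o(\|v\|)$. Hence $\tilde J-J=o(\|z\|^2)$ uniformly on the ball.

Since $J(u)-c\|u\|^2$ is convex,

$$
c\|\tilde u-u^*\|^2\le J(\tilde u)-J(u^*)\le\tilde J(\tilde u)-\tilde J(u^*)+o(\|z\|^2)\le o(\|z\|^2).
$$

The two optimal controls therefore differ by $o(\|z\|)$, and so do their state errors. Applying Theorem 2 or Theorem 4 to the linear problem completes the proof. ∎
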